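# Sharp Thresholds for Boundary-to-Displacement Asymptotic Gains in Heterogeneous Kelvin-Voigt Media

Claude

*Autonomous unpublished manuscript*

## Abstract

We study asymptotic gains from a Dirichlet boundary disturbance to the displacement for the scalar wave equation with Kelvin-Voigt damping. The density, stiffness and viscosity are only assumed to be bounded, measurable and uniformly positive. On an interval, the gain in the sup norm is always finite. On a bounded Lipschitz domain of dimension $n\ge2$, the gain from $C^{\beta}(\partial\Omega)$ to $L^q(\Omega)$ is finite for every such medium if and only if $\beta\ge(2-\sqrt2)/4$ and, when $n\ge3$, $q\le(4+2\sqrt2)n/(n-2)$. Below the Hölder threshold there are isotropic media in which a disturbance tending to zero in $C^\beta$ produces a displacement that is unbounded in $L^1$. In particular, the maximum modulus estimate fails in every dimension $n\ge2$. Two arbitrarily close retardation times suffice for this failure, provided the stiffness contrast is large enough.

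## 1. Introduction

An asymptotic gain bounds the eventual response of a system by the size of the disturbance. For Partial Differential Equations (PDEs) with boundary disturbances, such bounds belong to the theory of Input-to-State Stability (ISS; see [13,17]), and they must not involve time derivatives of the disturbance. For the heat equation, the maximum principle gives a sup-norm bound in every dimension, however rough the conductivity is.

The wave equation with Kelvin-Voigt damping resembles the heat equation at high frequencies, but in general it has no maximum principle. For the string $u_{tt}=u_{xx}+\sigma u_{txx}-\mu u_t$ on $(0,1)$, Karafyllis and Krstic [12] obtained a sup-norm gain when $2<2\mu\sigma+\sigma^2\pi^2$. Karafyllis, Kontorinaki and Krstic [11] improved that bound, proved that the $L^2$ gain is always finite, and derived lower bounds by frequency analysis. They left open whether the sup-norm gain is finite for all damping coefficients. ISS for a string disturbed at a free end was proved in [14].

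Here we answer that question for heterogeneous media in every dimension. On a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, consider

$$\rho(x)u_{tt}=\operatorname{div}\big(a(x)\nabla u+b(x)\nabla u_t\big)-\mu(x)u_t\quad\text{in }\Omega,\tag{1}$$

$$u=d\quad\text{on }\partial\Omega.\tag{2}$$

The coefficients are bounded and measurable, $\rho,a,b$ are uniformly positive, and $\mu\ge0$. We show the following.

- If $n=1$, the sup-norm gain is always finite (Corollary 2.3).
- If $n\ge2$, a uniformly small disturbance can produce a displacement that is unbounded even in $L^1$ (Theorem 3.1).
- If $n\ge2$, the gain from $C^\beta(\partial\Omega)$ to $L^q(\Omega)$ is finite for all media exactly when $\beta\ge\sin^2(\pi/8)$ and, for $n\ge3$, $q\le n/((n-2)\sin^2(\pi/8))$ (Corollary 3.3).

At a fixed frequency, (1) is an elliptic equation with complex coefficients. Our upper bounds use the $L^p$ test functions of Cialdea and Maz'ya [3], which underlie the notion of $p$-ellipticity [2,5]. The Sobolev improvement from $p$ to $pn/(n-2)$ appears in [5,7,8]. We combine these tools with Hardy's inequality and a comparison with the heat equation. The example restricting $q$ is a point singularity in the tradition of [9,16].

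The main contribution is the sharpness of the Hölder threshold. The results on the complex Dirichlet problem in [5,6] assume Carleson conditions on the coefficients or solvability for one exponent. We know of no earlier sharp threshold for measurable coefficients. We construct an inclusion at the boundary which leaves a linear solution unchanged outside it and amplifies its flux at a nearly optimal rate. The inclusion is then substituted into itself. Self-similar boundary constructions for real coefficients go back to [1,18]. Choosing the solution before the coefficients is a device used by Pliś [19], and the reduction to isotropic media uses classical laminates [15,21].

Section 2 defines the gains and states the finiteness results. Section 3 states their sharpness. Section 4 contains the proofs, Section 5 illustrates the thresholds, and Section 6 concludes.

**Notation.**

* $\|\cdot\|_q$ is the norm of $L^q(\Omega)$, with value $+\infty$ outside that space. We write $u[t]=u(t,\cdot)$ and $\delta(x)=\operatorname{dist}(x,\partial\Omega)$.
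* $|\cdot|_\beta$ is the norm of $C^\beta(\partial\Omega)$. It is the sup norm for $\beta=0$ and the norm of $\operatorname{Lip}(\partial\Omega)$ for $\beta=1$.
* The product $E\cdot F=\sum E_jF_j$ on $\mathbb C^n$ is bilinear. The constant $C$ may change from line to line.

## 2. Existence of Asymptotic Gains

*2.1. Background*

A *medium* consists of bounded measurable real functions $\rho,\mu$ and bounded measurable real symmetric matrix fields $a,b$. We require that $\mu\ge0$ and that $\rho,a,b$ are bounded below by a positive constant. Every medium satisfies

$$\sigma_1a\le b\le\sigma_2a\tag{3}$$

for some constants $0<\sigma_1\le\sigma_2$, which bound its retardation times.

A *disturbance* is a real function $d\in C^2([0,\infty);\operatorname{Lip}(\partial\Omega))$. An *initial state* is a pair $(u_0,u_1)\in W^{1,\infty}(\Omega)\times L^\infty(\Omega)$ with $u_0=d[0]$ on $\partial\Omega$. Variational theory [4, Chapter XVIII] gives a unique weak solution of (1), (2) with $u[0]=u_0$, $u_t[0]=u_1$ and

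$$u\in C([0,\infty);H^1),\qquad u_t\in C([0,\infty);L^2)\cap L^2_{loc}([0,\infty);H^1).$$

The smoothness of $d$ serves only to define solutions.

For $\beta\in[0,1]$ and $q\in[1,\infty]$, the *asymptotic gain* $\gamma_{\beta,q}\in[0,\infty]$ is the smallest constant such that

$$\limsup_{t\to\infty}\|u[t]\|_q\le\gamma_{\beta,q}\,\sup_{t\ge0}|d[t]|_\beta$$

for all initial states and all non-zero disturbances that are bounded in $C^\beta(\partial\Omega)$.

*2.2. Frequency Analysis*

Define

$$L_sw=-\operatorname{div}((a+sb)\nabla w)+(\rho s^2+\mu s)w.$$

The operator $L_0$ is coercive, and for $\operatorname{Re}s\ge0$ we have

$$\operatorname{Re}\big(\bar s\,\langle L_sw,w\rangle\big)\ge|s|^2\int_\Omega b\nabla w\cdot\nabla\bar w,\qquad w\in H_0^1(\Omega).\tag{4}$$

Hence $L_s:H_0^1\to H^{-1}$ is invertible on an open set containing the closed right half-plane. Let $U(s)\varphi$ denote the $H^1$ solution of $L_sU=0$ with boundary value $\varphi\in\operatorname{Lip}(\partial\Omega)$.

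**Proposition 2.1:** *Let $\operatorname{Re}s_0>\lambda\ge0$. Suppose that there is no constant $C$ with $\|U(s_0)\varphi\|_q\le C|\varphi|_\beta$ for all Lipschitz $\varphi$. Then there is a disturbance with $d[0]=0$ such that the solution starting from rest satisfies*

$$\lim_{t\to\infty}|d[t]|_\beta=0,\qquad\limsup_{t\to\infty}e^{-\lambda t}\|u[t]\|_q=\infty.\tag{5}$$

By (3), there are positive semidefinite fields $a_1,a_2$ with $a=a_1+a_2$ and $b=\sigma_1a_1+\sigma_2a_2$. Thus

$$a+sb=(1+s\sigma_1)a_1+(1+s\sigma_2)a_2.\tag{6}$$

For $s=\lambda+i\omega$ with $\lambda\ge0$, the factor $1+s\sigma_j$ has argument $\arctan(\omega/(\lambda+1/\sigma_j))$. The angle between the two factors is largest at $\omega^2=(\lambda+1/\sigma_1)(\lambda+1/\sigma_2)$. Its maximum is $2\theta(\lambda)$, where

$$\theta(\lambda)=\frac12\arcsin\frac{\sigma_2-\sigma_1}{\sigma_1+\sigma_2+2\lambda\sigma_1\sigma_2}.$$

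Define

$$B(\lambda)=\sin^2\frac{\theta(\lambda)}2,\qquad\beta^*=\sin^2\frac\pi8=\frac{2-\sqrt2}4.\tag{7}$$

The function $B$ is continuous and non-increasing. Moreover, $B(0)<\beta^*$, and $B(0)\to\beta^*$ as $\sigma_2/\sigma_1\to\infty$.

*2.3. The ISS Estimate*

**Theorem 2.2:** *Consider a medium satisfying (3), and let $\lambda\ge0$ and $B(\lambda)<\beta\le1$. If $n\le2$, let $1\le q\le\infty$. If $n\ge3$, let $1\le q<\infty$ with $(n-2)qB(\lambda)<n$. Then there are $C,\varepsilon>0$ such that every solution satisfies, for all $t\ge0$,*

$$e^{-\lambda t}\|u[t]\|_q\le Ce^{-\varepsilon t}\big(\|u_0\|_{W^{1,\infty}}+\|u_1\|_\infty\big)+C\max_{0\le t'\le t}|d[t']|_\beta.\tag{8}$$

*In particular, $\gamma_{\beta,q}<\infty$ if these conditions hold with $\lambda=0$.*

On the boundary of an interval all the norms $|\cdot|_\beta$ are equivalent, which gives the following corollary.

**Corollary 2.3:** *If $n=1$, then $\gamma_{0,\infty}<\infty$ for every medium. In particular, Assumption (H1) of [11], the finiteness of the sup-norm gain of the uniform string, holds for all $\sigma>0$ and $\mu\ge0$.*

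## 3. Sharpness of the Thresholds

*3.1. The Norm of the Disturbance*

Fix $\rho,\mu$ as in Section 2.1, and fix $0<\sigma_1<\sigma_2$. Let $\mathcal M_M$ be the set of isotropic media in which $a$ is scalar and

$$M^{-1}\le a(x)\le M,\qquad b(x)=\sigma(x)a(x),\qquad\sigma(x)\in\{\sigma_1,\sigma_2\}.$$

It is a complete metric space under the $L^1$ distance between the pairs $(a,\sigma)$.

**Theorem 3.1:** *Let $n\ge2$, $\lambda\ge0$ and $0\le\beta<B(\lambda)$. For every sufficiently large $M$, there is a dense $G_\delta$ subset of $\mathcal M_M$ with the following property. Each medium in it admits a disturbance such that the solution starting from rest satisfies (5) with $q=1$. For these media, $\gamma_{\beta,q}=\infty$ for all $q\in[1,\infty]$.*

Since $B(\lambda)>0$ whenever $\sigma_1<\sigma_2$, the theorem always applies to $\beta=0$.

*3.2. The Norm of the Displacement*

**Theorem 3.2:** *Let $n\ge3$, $0<\sigma_1<\sigma_2$, $\lambda\ge0$ and $q>n/((n-2)B(\lambda))$. Let $\rho>0$ and $\mu\ge0$ be constants. There are an anisotropic medium satisfying (3) and a disturbance such that the solution starting from rest satisfies (5) with $\beta=1$. For this medium, $\gamma_{\beta,q}=\infty$ for all $\beta\in[0,1]$.*

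**Corollary 3.3:** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $\beta\in[0,1]$, $q\in[1,\infty]$. Then $\gamma_{\beta,q}<\infty$ for every medium on $\Omega$ if and only if*

$$\beta\ge\frac{2-\sqrt2}{4}\qquad\text{and, when }n\ge3,\qquad q\le\frac{(4+2\sqrt2)\,n}{n-2}.$$

## 4. Proofs of Main Results

**Proof of Proposition 2.1:** The disturbances with $d[0]=0$ and $|d[t]|_\beta\to0$ form a Fréchet space. Its seminorms are $\sup_t|d[t]|_\beta$ and the norms of $C^2([0,T];\operatorname{Lip})$. For solutions starting from rest, each map $d\mapsto u[t]\in L^2$ is continuous. By Fatou's lemma, the convex symmetric sets

$$\{d:\ \|u[t]\|_q\le ke^{\lambda t}\text{ for all }t\ge k\},\qquad k=1,2,\dots,$$

are closed. If (5) never holds, they cover the space, so one of them is a neighborhood of zero. There are then $T,C>0$ such that

$$\|u[t]\|_q\le Ce^{\lambda t}\sup_{t'\ge0}|d[t']|_\beta\quad\text{for all }t\ge0$$

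whenever $d$ vanishes on $[0,T]$.

Take $d[t]=\chi(t)\varphi$, where $\chi\in C_c^\infty((T,\infty))$ has Laplace transform $\hat\chi(s_0)\ne0$. The energy of the solution is bounded, so $\hat u(s_0)=\hat\chi(s_0)U(s_0)\varphi$. Since $\operatorname{Re}s_0>\lambda$, we obtain $\|U(s_0)\varphi\|_q\le C|\varphi|_\beta$ for real $\varphi$, and hence for complex $\varphi$. This is a contradiction. ◁

For Theorem 2.2 we need an estimate for the problem

$$-\operatorname{div}(A\nabla w)+cw=f+\operatorname{div}F,\qquad w\in H_0^1(\Omega),\tag{9}$$

where $F\in L^2$, $|F|\le\delta^{\beta-1}$ and $|f|\le\Lambda$.

**Lemma 4.1:** *Under the hypotheses of Theorem 2.2, problem (9) is uniquely solvable and $\|w\|_q\le C\Lambda^{1/4}$, uniformly in each of the following cases.*

*(i) $A=a+sb$, $c=\rho s^2+\mu s$ and $\Lambda=1$, with $s$ in a sufficiently small neighborhood of a given compact subset of $\{\operatorname{Re}s\ge\lambda\}$.*

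*(ii) $A=b+\tau a$, $c=s(\rho+\tau\mu)$ and $\Lambda=|s|\ge1$, with $\tau\in\mathbb C$, $|\tau|\le\tau_0$ and $|\arg s|\le\pi/2+\tau_0$, for a sufficiently small $\tau_0>0$.*

**Proof:** Let $p\ge2$ satisfy $\beta p>1$. For $N>0$, put

$$m=\min(|w|,N),\qquad v=m^{p-2}w,\qquad g=m^{(p-2)/2}|w|,$$

$$I=\int m^{p-2}|\nabla w|^2,\qquad J=\int g^2,\qquad Z(A)=\int A\nabla w\cdot\nabla\bar v.$$

All constants below are independent of $N$. We have $v,g\in H_0^1$, $|\nabla v|\le Cm^{p-2}|\nabla w|$ and $m^p\le g^2\le|w|^p$. Hardy's inequality on Lipschitz domains gives

$$\int\big(|\nabla g|^2+g^2\delta^{-2}\big)\le CI.\tag{10}$$

By Hölder's inequality, $\int|v|\le CJ^{1-1/p}$ and

$$\int|F||\nabla v|\le CI^{1/2}\Big(\int m^p\delta^{-2}\Big)^{\frac{p-2}{2p}}\Big(\int\delta^{\beta p-2}\Big)^{\frac1p}\le CI^{1-1/p}.$$

The last integral is finite because $\beta p>1$. Testing (9) with $\bar v$ therefore gives

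$$\Big|Z(A)+\int cg^2\Big|\le C\big(I^{1-1/p}+\Lambda J^{1-1/p}\big).\tag{11}$$

Let $P$ be a real symmetric positive semidefinite field. Where $0<|w|<N$, write $\nabla w=(w/|w|)(\xi+i\eta)$ with $\xi,\eta$ real. Then

$$P\nabla w\cdot\nabla\bar v=m^{p-2}\big((p-1)P\xi\cdot\xi+P\eta\cdot\eta+i(p-2)P\xi\cdot\eta\big).$$

Almost everywhere else, the left side equals $m^{p-2}P\nabla w\cdot\nabla\bar w$. Consequently,

$$|\arg Z(P)|\le\arcsin(1-2/p),\qquad\operatorname{Re}Z(P)\ge\int m^{p-2}P\nabla w\cdot\nabla\bar w.\tag{12}$$

*Case (i).* Choose $p\ge4$ with $B(\lambda)<1/p<\beta$, and with $q\le pn/(n-2)$ if $n\ge3$. The inequality $B(\lambda)<1/p$ is equivalent to $\theta(\lambda)+\arcsin(1-2/p)<\pi/2$. Thus (6) and (12) give $I\le C|Z(a+sb)|$ for $\operatorname{Re}s\ge\lambda$. This persists under small changes of $s$, since $|Z(b)|\le CI$.

Let $w_0$ solve (9) with $c$ replaced by $0$. For $w_0$, (10) and (11) give $I+J\le C$, so $\|w_0\|_2\le C$. Since $w=w_0-L_s^{-1}(cw_0)$, also $\|w\|_2\le C$.

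For $w$ itself, (11) gives $I\le C(1+J)$. Fix $r>1$ with $H_0^1\subset L^{2r}$. For every $k>0$,

$$J\le k^p|\Omega|+\|g\|_{2r}^2\,|\{|w|>k\}|^{1-1/r}\le k^p|\Omega|+Ck^{-2(1-1/r)}I.$$

Taking $k$ large yields $I+J\le C$. For $q<\infty$, the claim follows from Sobolev's inequality on letting $N\to\infty$.

*Case (ii).* Choose $p\ge4$ with $\beta p>1$, and with $p\ge q$ if $q<\infty$. For small $\tau_0$, (12) shows that the angle between $Z(b)$ and $s\int\rho g^2$ stays away from $\pi$. The terms containing $\tau$ are at most $C\tau_0(I+|s|J)$. Hence the left side of (11) is at least $C^{-1}(I+|s|J)$. The same lower bound with $p=2$ gives unique solvability by the Lax-Milgram lemma. Young's inequality now gives $I+|s|J\le C|s|$, so $\|w\|_p\le C$.

*The sup norm for $n\le2$.* In both cases we have shown that

$$\int|w|^p(\delta^{-2}+\Lambda)\le C\Lambda.$$

Let $D$ be the ball centered at $x\in\Omega$ with radius $r=\min(\delta(x)/2,\Lambda^{-1/2})\le1$. Then $r^{-n}\int_D|w|^p\le C\Lambda$. The interior $W^{1,2+\epsilon}$ estimate for uniformly elliptic systems [10, Chapter V] and the Sobolev embedding give, for $n\le2$,

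$$\sup_{\frac12D}|w|\le C\Big(r^{-n/2}\|w\|_{L^2(D)}+r^{2-n/2}\|f-cw\|_{L^2(D)}+r\|F\|_{L^\infty(D)}\Big).$$

Since $r^2(|c|+|f|)+r|F|\le C$ on $D$, the right side is at most $C\Lambda^{1/p}\le C\Lambda^{1/4}$. ◁

**Proof of Theorem 2.2:** Whitney's extension [20, Chapter VI] assigns to each Lipschitz $\varphi$ a Lipschitz function $\tilde\varphi$ on $\Omega$ with $|\tilde\varphi|\le|\varphi|_\beta$ and $|\nabla\tilde\varphi|\le C|\varphi|_\beta\delta^{\beta-1}$. After subtracting $\tilde\varphi$, Lemma 4.1 bounds the $L^q$ norm of the solution of $-\operatorname{div}(A\nabla U)+cU=0$, $U|_{\partial\Omega}=\varphi$, by $C\Lambda^{1/4}|\varphi|_\beta$.

Denote this solution in case (ii) by $U(s,\tau)\varphi$. It is analytic in $\tau$ with values in $H^1$, and $U(s,1/s)=U(s)$. Moreover, $V(s)=U(s,0)$ is the transfer operator of the heat equation $\rho v_t=\operatorname{div}(b\nabla v)$. Apply Schwarz's lemma in $\tau$, after integrating against a bounded function of unit norm in the dual exponent of $q$. For large $|s|$ we obtain

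$$\|(U(s)-V(s))\varphi\|_q\le C(1+|s|)^{-3/4}|\varphi|_\beta.\tag{13}$$

For $s\ne-1$, $V(s)$ is also the transfer operator of the medium in which $a$ and $\mu$ are replaced by $b$ and $\rho$. For that medium $B=0$, so case (i) applies to it too. Hence, for some $\varepsilon\in(0,1)$, (13) holds throughout

$$\Sigma=\{s:\operatorname{Re}s\ge\lambda-\varepsilon(1+|\operatorname{Im}s|)\},$$

and $U-V$ is analytic there. It is therefore the Laplace transform of

$$\mathcal K(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{st}(U(s)-V(s))\,ds,\qquad\|\mathcal K(t)\varphi\|_q\le Ct^{-1/4}e^{(\lambda-\varepsilon)t}|\varphi|_\beta.$$

Next define

$$\hat w(s)=L_s^{-1}\Big(\rho u_1+\frac{\rho s+\mu}{s+1}u_0+\frac{\operatorname{div}((a-b)\nabla u_0)}{s+1}\Big).$$

Apply case (i) to $\hat w$ for bounded $s$, and case (ii) with $\tau=1/s$ to $s^2\hat w$ for large $s$. On $\Sigma$ this gives $\|\hat w(s)\|_q\le C(1+|s|)^{-7/4}(\|u_0\|_{W^{1,\infty}}+\|u_1\|_\infty)$. Its inverse transform thus satisfies

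$$\|w[t]\|_q\le Ce^{(\lambda-\varepsilon)t}\big(\|u_0\|_{W^{1,\infty}}+\|u_1\|_\infty\big).$$

Put $d_0[t]=d[t]-e^{-t}d[0]$. Let $v$ solve the heat equation with boundary value $d_0$ and zero initial value. Then

$$u[t]=e^{-t}u_0+w[t]+v[t]+\int_0^t\mathcal K(t-t')\,d_0[t']\,dt'.$$

Indeed, by causality we may assume that $d$ has compact support. For large $\operatorname{Re}s$, the Laplace transforms of both sides then have boundary value $\hat d$, and $L_s$ maps both to $\rho(su_0+u_1)+\mu u_0-\operatorname{div}(b\nabla u_0)$.

The weak maximum principle gives $\|v[t]\|_\infty\le\max_{t'\le t}|d_0[t']|_0$, and (8) follows. ◁

For the converse results, fix $\theta\in(0,\pi/2)$. Let $\mathcal A(K)$ be the set of matrices

$$A=e^{i\theta}P_++e^{-i\theta}P_-,\tag{14}$$

where $P_\pm$ are real symmetric with eigenvalues in $[1/K,K]$. We use the same symbol for measurable fields of such matrices. Call a pair $(E,F)\in\mathbb C^n\times\mathbb C^n$ *admissible* if

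$$\operatorname{Re}(F\cdot\bar E)>\cos\theta\,|F\cdot E|\qquad\text{and}\qquad|\arg(F\cdot\bar E)|<\theta.$$

**Lemma 4.2:** *For every compact set of admissible pairs, there are $K$ and a Borel map $(E,F)\mapsto A\in\mathcal A(K)$ on that set such that $AE=F$.*

**Proof:** First consider one pair, and put $X=F\cdot\bar E$, $Y=F\cdot E$. These numbers are unchanged by $(E,F)\mapsto(T^{-\top}E,TF)$ for real invertible $T$, which replaces $A$ by $TAT^\top$. We may therefore assume that $E=ze_1$ with $z\ne0$, or that $E=e_1+ie_2$. We first construct the leading block $A_0$ of $A$, of size one or two respectively.

In the first case, take $A_0=F_1/z=X/|z|^2$.

In the second case, write $X=2(e^{i\theta}p_++e^{-i\theta}p_-)$ with $p_\pm>0$. By admissibility, $\zeta=Y/(2p_++2p_-)$ has modulus less than one. The matrix

$$S(z)=\begin{pmatrix}\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&-\operatorname{Re}z\end{pmatrix}$$

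has norm $|z|$ and maps $(1,i)$ to $z(1,-i)$. Define $A_0$ by (14) with the positive definite matrices $p_\pm(\mathrm{Id}+S(e^{\mp i\theta}\zeta))$. Then $A_0$ maps $(1,i)$ to $\frac X2(1,i)+\frac Y2(1,-i)=(F_1,F_2)$.

In both cases, choose the off-diagonal blocks symmetrically so as to produce the remaining components of $F$. Take a large positive multiple of the identity as the lower diagonal block. Then $AE=F$, and $P_\pm$ are positive definite.

For a nearby pair $(E',F')$, put $R=F'-AE'$ and $e=\bar E'/|E'|^2$. The symmetric matrix $A+R\otimes e+e\otimes R-(R\cdot E')\,e\otimes e$ is close to $A$ and maps $E'$ to $F'$. A finite cover completes the proof. ◁

The next lemma is the central construction. Write $x=(x',y)\in\mathbb R^{n-1}\times[0,\infty)$ and $Q=(0,1)^{n-1}\times[0,1)$.

**Lemma 4.3:** *Let $n\ge2$ and $0<\alpha<\sin^2(\theta/2)$. There is $\kappa\in(0,1)$ such that the following holds for every large integer $L$. There are $\Gamma\in[\kappa L^\alpha,L^\alpha]$, a field $A\in\mathcal A(K)$ with $K=K(L)$, and Lipschitz functions $G,F$ on the half-space such that*

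$$A\nabla G=F,\qquad\operatorname{div}F=0,\qquad G(x',0)=0,$$

*and:*

*(a) $(A,G,F)=(\mathrm{Id},y,e_n)$ outside a compact subset of $Q$;*

*(b) $(A,G,F)=(\mathrm{Id},\Gamma y,\Gamma e_n)$ on $L^{n-1}$ disjoint horizontal translates of $(\kappa/L)Q$ contained in $Q$.*

**Proof:** Put $\nu=\tan^2(\theta/2)$. Since $\alpha/(1-\alpha)<\nu$, we can fix $\epsilon>0$ such that $\nu'=\alpha/(1-\alpha)+4\epsilon$ satisfies $(1+\epsilon)\nu'<\nu$. Write $x'=(\xi,\eta)\in\mathbb R\times\mathbb R^{n-2}$. If $n=2$, the variable $\eta$ is absent and the cutoffs in $\eta$ below equal one.

We seek a complex potential $W$ with

$$|W_{\xi\xi}W_{yy}|<\nu|W_{\xi y}|^2,\tag{15}$$

and set $G=W_\xi$, $F=(-W_{yy},0,W_{\xi y})$. Then $\operatorname{div}F=0$ and

$$F\cdot\nabla\bar G=|W_{\xi y}|^2-W_{yy}\bar W_{\xi\xi},\qquad F\cdot\nabla G=W_{\xi y}^2-W_{yy}W_{\xi\xi}.$$

Since $\cos\theta=(1-\nu)/(1+\nu)$ and $\nu<\sin\theta$, (15) makes $(\nabla G,F)$ admissible. Notice that (15) contains no derivative in $\eta$.

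*Step 1: a closed curve.* Choose a smooth path $z:[0,\ell]\to\mathbb C$ with three parts.

1. It moves along the real axis from $0$ to $2$, with $0\le z'\le1$ and $z(\xi)=\xi$ on $[0,1]$.
2. It makes one and a half turns on the circle $|z|=2$ at speed at most $\epsilon$, resting for a while at each of $\pm2,\pm2i$.
3. It moves along the real axis from $-2$ to $0$, with $0\le z'\le1$ and $z(\xi)=\xi-\ell$ on $[\ell-1,\ell]$.

Thus $|1-z'|\le1+\epsilon$. Let $h(\xi)=\int_0^\xi(1-z')/z$. Lengthening a rest at $z_0$ by $T$ adds $T/z_0$ to the final value of $h$, so we can arrange that $h(\ell)=0$. Extended by zero, $h$ is then smooth and supported in $[1,\ell-1]$. On $[0,\ell]$, the curve $\Psi=ze^h$ satisfies

$$\Psi'=e^h,\qquad\Psi(0)=\Psi(\ell)=0,\qquad|\Psi\Psi''|=|1-z'|\,|\Psi'|^2\le(1+\epsilon)|\Psi'|^2.\tag{16}$$

*Step 2: deforming a line into this curve.* For $t\in[0,1]$, put $D_t=\int(e^{th}-1)$. Choose $\zeta\in C_c^\infty((\ell+1,\infty))$ with $\int\zeta=1$ and $|D_t\zeta|\le1/2$ for all $t$. Define

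$$\Phi_t(\xi)=\int_0^\xi\big(e^{th}-D_t\zeta\big).$$

Then $|\Phi_t'|$ is bounded away from zero. Moreover, $\Phi_t(\xi)=\xi$ if $t=0$ or if $\xi$ is outside a fixed compact interval. Finally, $\Phi_1=\Psi$ on $[0,\ell]$, $\Phi_1=\xi$ on $(-\infty,1]$, and $\Phi_1=\xi-\ell$ on $[\ell-1,\ell+1]$.

Take smooth cutoffs with values in $[0,1]$. Let $\chi_0$ equal one on $(-\infty,0]$ and zero on $[1,\infty)$. Let $\chi_1(\eta)$ have compact support and equal one on $[-1,1]^{n-2}$. Put

$$W^0=y\,\Phi_t(\xi),\qquad t=\chi_1(\eta)\,\chi_0(\log y/\log R).$$

Then $W^0_{\xi y}=\Phi_t'+O(1/\log R)$ and $W^0_{\xi\xi}W^0_{yy}=O(1/\log R)$. Fix $R$ so large that $W^0$ satisfies (15). None of these choices depends on $L$.

*Step 3: amplification.* Choose a smooth function $k$ on $\mathbb R$ which vanishes on $[0,\infty)$, is constant on $(-\infty,-\log L]$, and satisfies

$$-\alpha\le k'\le0,\qquad|k''|\le\epsilon,\qquad k(-\log L)\ge\alpha\log L-C,$$

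with $C$ independent of $L$. Put $\Gamma=e^{k(-\log L)}$. Let $\chi_2(\eta)\in[0,1]$ be smooth, supported in $[-1,1]^{n-2}$ and equal to one on $[-\frac12,\frac12]^{n-2}$. Set

$$g=y\exp\big(\chi_2(\eta)k(\log y)\big).$$

Then $g\ge y$, $g_y>0$ and, since $\alpha<1/2$,

$$\frac{|gg_{yy}|}{g_y^2}\le\frac{|\chi_2k'|}{1+\chi_2k'}+\frac{|\chi_2k''|}{(1+\chi_2k')^2}\le\nu'.\tag{17}$$

Round off the ends of $\Psi$ as follows. Let $\tilde\Psi=\Psi$ on $[\frac12,\ell-\frac12]$,

$$\tilde\Psi=\tfrac12(\xi+\tfrac12)^2\ \text{ for }|\xi|\le\tfrac12,\qquad\tilde\Psi=-\tfrac12(\ell+\tfrac12-\xi)^2\ \text{ for }|\xi-\ell|\le\tfrac12,$$

and $\tilde\Psi=0$ elsewhere. This function is $C^{1,1}$ and piecewise smooth. Define

$$W=W^0+(g-y)\tilde\Psi(\xi).$$

On the support of the added term we have $W^0=y\Phi_1$. For $\xi\in[\frac12,\ell-\frac12]$ this gives $W=g\Psi$, and (15) follows from (16), (17). In the two end intervals, $\Phi_1'=1$, $0\le\tilde\Psi'\le1$ and $|\tilde\Psi\tilde\Psi''|=\frac12(\tilde\Psi')^2$. There

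$$W_{\xi y}=1-\tilde\Psi'+g_y\tilde\Psi'>0,\qquad|W_{\xi\xi}W_{yy}|\le\tfrac12\nu'(g_y\tilde\Psi')^2<\nu W_{\xi y}^2.$$

So (15) holds everywhere, including the edges of the smooth pieces.

The functions $G,F$ are Lipschitz, and $G$ vanishes at $y=0$. They equal $(y,e_n)$ outside a compact subset of a box $(-R_1,R_1)^{n-1}\times[0,R_1)$ that is independent of $L$. They equal $(\Gamma y,\Gamma e_n)$ on $[\frac12,1]\times[-\frac12,\frac12]^{n-2}\times[0,1/L]$.

*Step 4: rescaling.* Map the box affinely onto $(0,1/L)^{n-1}\times[0,1)$, divide $G$ by $R_1$, and divide $F_1$ by $2L$. This preserves $\operatorname{div}F=0$, admissibility, and the pairs $(y,e_n)$ and $(\Gamma y,\Gamma e_n)$. The amplified region now contains a cube of side $1/(4R_1L)$ resting on $\{y=0\}$.

Place $L^{n-1}$ copies side by side in $Q$. Set $A=\mathrm{Id}$ where $F=\nabla G$, and obtain $A$ from Lemma 4.2 elsewhere. The conclusions hold for a small $\kappa$ independent of $L$. ◁

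We now connect (14) with media. In the setting of either Theorem 3.1 or Theorem 3.2, choose $\lambda'>\lambda$ so close to $\lambda$ that the hypothesis still holds with $B(\lambda')$. Put $\theta=\theta(\lambda')$. Choose $s_0$ with $\operatorname{Re}s_0=\lambda'$ such that, for some real $\psi$,

$$1+s_0\sigma_2=r_+e^{i(\psi+\theta)},\qquad1+s_0\sigma_1=r_-e^{i(\psi-\theta)},\qquad r_\pm>0.$$

Consider a bounded field (14) with $P_\pm\ge0$ and $P_++P_-$ uniformly positive. It defines a medium satisfying (3) by

$$a=\frac{P_+}{r_+}+\frac{P_-}{r_-},\qquad b=\sigma_2\frac{P_+}{r_+}+\sigma_1\frac{P_-}{r_-}.$$

For this medium, $U=U(s_0)\varphi$ is the solution of

$$-\operatorname{div}(A\nabla U)+c_0U=0,\qquad U|_{\partial\Omega}=\varphi,\qquad c_0=e^{-i\psi}(\rho s_0^2+\mu s_0).\tag{18}$$

Call $A$, or its medium, *$N$-good* if $\|U\|_1\le N|\varphi|_\beta$ for all Lipschitz $\varphi$.

By (4), for fixed $\varphi$, fields with common upper and lower bounds have solutions bounded in $H^1$. If such fields converge almost everywhere, we can pass to the limit in (18), and the solutions converge in $L^2$. Hence $N$-goodness is preserved by these limits.

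**Lemma 4.4:** *For every $K$ there is $K'$ with the following property. Let $D\subset\Omega$ be open, and fix the field outside $D$. Suppose that all its extensions to $D$ with values $te^{\pm i\theta}\mathrm{Id}$, $1/K'\le t\le K'$, are $N$-good. Then all its extensions with values in $\mathcal A(K)$ are $N$-good.*

**Proof:** Call a constant matrix $A$ a *laminate* of $A^+$ and $A^-$ if, in some linear coordinates, the three matrices are diagonal, the first entry of $A$ is the harmonic mean of the first entries of $A^\pm$, and the other entries are arithmetic means.

Suppose that a field equals such a laminate $\operatorname{diag}(\alpha_l)$ on an open set $D'$. Replace it there by $A^+$ and $A^-$ on alternate slabs of width $1/j$ in the first coordinate. Write the new field in $D'$ as $A_j=\operatorname{diag}(\alpha_{l,j}(x_1))$. Along a subsequence, the solutions $U_j$ of (18) converge to some $U$, weakly in $H^1$ and strongly in $L^2$. For $\zeta\in C_c^\infty(D')$ and $l\ge2$,

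$$\int\zeta\,\alpha_{l,j}\partial_lU_j=-\int\alpha_{l,j}U_j\partial_l\zeta\longrightarrow\int\zeta\,\alpha_l\partial_lU.$$

The function $k_j(x_1)=\int_0^{x_1}(\alpha_1/\alpha_{1,j}-1)$ tends uniformly to zero. Testing the equation with $k_j\zeta$ gives $\int\zeta(\alpha_1-\alpha_{1,j})\partial_1U_j\to0$. Hence $A_j\nabla U_j\rightharpoonup A\nabla U$, and $U$ solves (18) for the original field. So that field is $N$-good if all the $A_j$ are. The argument applies simultaneously on finitely many disjoint open sets.

By averaging over dyadic cubes, it suffices to treat extensions that are piecewise constant on $D$. It remains to reduce each $A\in\mathcal A(K)$ to scalar matrices by $n+1$ laminations, with uniform bounds.

Choose coordinates in which $P_+=\mathrm{Id}$ and $P_-=\operatorname{diag}(p_l)$. Thus $\alpha_l=e^{i\theta}+p_le^{-i\theta}$, and $A$ is a laminate of

$$e^{i\theta}\operatorname{diag}\Big(\frac{|\alpha_1|^2}{2},2,\dots,2\Big)\quad\text{and}\quad e^{-i\theta}\operatorname{diag}\Big(\frac{|\alpha_1|^2}{2p_1},2p_2,\dots,2p_n\Big).$$

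In the original coordinates these have the form $e^{\pm i\theta}H$, with $H$ real and positive definite.

Let $h_1,\dots,h_n$ be the eigenvalues of $H$, and let $h$ be the largest. Obtain $H'$ from $H$ by replacing one eigenvalue $h_l$ by $h$. Then $H$ is a laminate of $(1\pm\sqrt{1-h_l/h})H'$ along the $l$-th eigenvector. After $n$ such steps only scalar matrices remain. All bounds depend only on $K,n,\theta$. ◁

**Proof of Theorem 3.1:** Choose $\alpha\in(\beta,\sin^2(\theta/2))$. In Lemma 4.3, fix $L$ so large that

$$\Theta:=\Gamma\kappa^{n-1}(\kappa/L)^\beta\ge\kappa^{n+\beta}L^{\alpha-\beta}>1.$$

*Step 1: iteration.* Put $r_j=(\kappa/L)^j$ and $(A_1,G_1,F_1)=(A,G,F)$. Suppose that $(A_j,G_j,F_j)=(\mathrm{Id},\Gamma^jy,\Gamma^je_n)$ on $L^{(n-1)j}$ disjoint horizontal translates $x_0+r_jQ$. On each of them, substitute

$$\big(A,\ \Gamma^jr_jG,\ \Gamma^jF\big)\big((x-x_0)/r_j\big)$$

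to obtain the next triple. By (a), each triple has Lipschitz $G_j,F_j$ with $A_j\nabla G_j=F_j$, $\operatorname{div}F_j=0$ and $G_j(x',0)=0$. All the $A_j$ belong to the same class $\mathcal A(K)$. The $G_j$ are uniformly bounded on bounded sets, because $\sum\Gamma^jr_j<\infty$.

Let $\varphi_j$ be the sum of rescaled copies of a fixed smooth non-negative bump of height one, with one copy supported in the base of each cube of generation $j$. These bases have total area $\kappa^{(n-1)j}$. Therefore

$$|\varphi_j|_\beta\le Cr_j^{-\beta},\qquad\int_{y=0}\varphi_j\,F_j\cdot e_n\ge C^{-1}\Gamma^j\kappa^{(n-1)j}.\tag{19}$$

*Step 2: insertion at the boundary.* Near a fixed boundary point, $\Omega$ is the region above a Lipschitz graph. Flatten the graph and dilate, so that an arbitrarily small open set $D\subset\Omega$ corresponds to $\Pi=(-1,2)^{n-1}\times(0,2)$. Transport $A_j$ to $D$, and transport $\varphi_j$ to $\partial\Omega$, extending it by zero. The transported fields belong to a class $\mathcal A(K_1)$ that is independent of $j$ and of the size of $D$. Outside $D$, take any fixed medium satisfying (3).

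Let $U_j$ solve (18) with boundary value $\varphi_j$. In $\Pi$ it satisfies $-\operatorname{div}(A_j\nabla U_j)+\tilde cU_j=0$, with $\tilde c$ bounded and independent of $j$. Take $\chi\in C_c^\infty((-1,2)^{n-1}\times(-2,2))$ equal to one near $\bar Q$. The field

$$A_j\nabla(\chi G_j)=\nabla(\chi y)+F_j-e_n$$

is Lipschitz and has divergence $\Delta(\chi y)$. Test the equation with $\chi G_j\in H_0^1(\Pi)$, use the symmetry of $A_j$, and integrate by parts. This gives

$$\int_{y=0}\varphi_j\,F_j\cdot e_n=\int_\Pi U_j\big(\tilde c\,\chi G_j-\Delta(\chi y)\big).$$

The modulus of the right side is at most $C\|U_j\|_1$. By (19), $\|U_j\|_1\ge C^{-1}\Theta^j|\varphi_j|_\beta$. For any given $N$ and $D$, the inserted field is therefore not $N$-good when $j$ is large.

*Step 3: isotropic media.* Apply Lemma 4.4 to $K_1$. Let $M$ be large enough that the resulting scalar matrices correspond to values $a\in[1/M,M]$.

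The $N$-good media form a closed subset of $\mathcal M_M$. Suppose that this subset has an interior point. For sufficiently small $D$, every medium of $\mathcal M_M$ that agrees with that point outside $D$ is $N$-good. By Lemma 4.4, so is every field inserted in Step 2, which is a contradiction.

By Baire's theorem, the media that are not $N$-good for any integer $N$ form a dense $G_\delta$ set. Proposition 2.1 applies to each of them. ◁

**Remark 4.5:** The same arguments give an elliptic statement. Let $n\ge2$ and $0<\theta<\pi/2$. Consider $\operatorname{div}(A\nabla U)=0$ for measurable scalar $A$ with $|\arg A|\le\theta$ and with modulus bounded above and away from zero. If $\sin^2(\theta/2)<\beta\le1$, the estimate $\|U\|_1\le C|\varphi|_\beta$ for Lipschitz boundary values $\varphi$ holds for every such $A$, by (10)–(12) with $c=0$. If $0\le\beta<\sin^2(\theta/2)$, it fails for some such $A$, by the preceding proof with $c_0=0$.

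**Proof of Theorem 3.2:** Assume that $0\in\Omega$. Put $r=|x|$, $m=(n-2)/2$, $k=m\sin\theta$ and

$$X_\pm=\frac{x\pm k(-x_2,x_1,0,\dots,0)}{r},\qquad Y=\frac{x_1+ix_2}{r}.$$

For $\epsilon>0$, the field

$$A=\epsilon\,\mathrm{Id}+\tfrac12e^{-i\theta}X_+\otimes X_++\tfrac12e^{i\theta}X_-\otimes X_-$$

belongs to some $\mathcal A(K)$. For real $z$ we have $X_\pm\cdot\nabla(r^{z-m}Y)=(z-m\pm ik)r^{z-m-1}Y$, and hence

$$\operatorname{div}\big((X_\pm\otimes X_\pm)\nabla(r^{z-m}Y)\big)=\big((z\pm ik)^2-m^2\big)r^{z-m-2}Y.$$

Thus $\operatorname{div}(A\nabla(r^{z-m}Y))=p(z)\,r^{z-m-2}Y$, where

$$p(z)=(z^2-k^2-m^2)\cos\theta+2kz\sin\theta+\epsilon(z^2-n^2/4).$$

This quadratic has exactly one positive root $z_\epsilon$, and $z_\epsilon\to m\cos\theta$ as $\epsilon\to0$. Since $m(1-\cos\theta)=(n-2)B(\lambda')$, we can fix $\epsilon$ with $m-z_\epsilon>n/q$.

The number $c_0$ in (18) is now constant. Define

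$$U=Y\sum_{j\ge0}h_jr^{z_\epsilon-m+2j},\qquad h_0=1,\qquad h_j=\frac{c_0h_{j-1}}{p(z_\epsilon+2j)}.$$

The series converges for all $r>0$ and solves the equation in (18) away from the origin. Since $z_\epsilon>0$, we have $U\in H^1(\Omega)$ and $\int_{|x|=r}|A\nabla U|\to0$ as $r\to0$. So $U$ is a weak solution in $\Omega$, with a Lipschitz boundary value. But $U\notin L^q(\Omega)$, because $m-z_\epsilon>n/q$. Proposition 2.1 with $\beta=1$ completes the proof. ◁

**Proof of Corollary 3.3:** Note that $1/\beta^*=4+2\sqrt2$. Every medium has $B(0)<\beta^*$, so Theorem 2.2 gives sufficiency. If one of the two conditions fails, choose $\sigma_2/\sigma_1$ so large that $\beta<B(0)$ or $q>n/((n-2)B(0))$, respectively. Then apply Theorem 3.1 or Theorem 3.2 with $\lambda=0$. ◁

## 5. Illustration of the Theorem Statements

For $\lambda=0$, formula (7) becomes

$$B(0)=\frac12\left(1-\frac{\sqrt{\sigma_1}+\sqrt{\sigma_2}}{\sqrt{2(\sigma_1+\sigma_2)}}\right).$$

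The following table gives rounded values of the two thresholds.

| $\sigma_2/\sigma_1$ | Critical Hölder exponent ($n\ge2$) | Critical $q$ ($n=3$) |
|---|---|---|
| 2 | 0.0072 | 417 |
| 4 | 0.0257 | 117 |
| 10 | 0.0563 | 53.3 |
| 100 | 0.1130 | 26.5 |
| unrestricted | $(2-\sqrt2)/4\approx0.1464$ | $12+6\sqrt2\approx20.5$ |

Theorems 2.2 and 3.1 also determine how fast the displacement can grow. Let $n\ge2$ and $0<\beta<B(0)$. Over all media satisfying (3) and all disturbances bounded in $C^\beta$, the supremum of the exponential growth rates of $\|u[t]\|_1$ is the solution of $B(\lambda)=\beta$, namely

$$\lambda=\frac12\left(\frac{\sigma_1^{-1}-\sigma_2^{-1}}{\sin(4\arcsin\sqrt\beta)}-\sigma_1^{-1}-\sigma_2^{-1}\right).$$

Neither the thresholds nor this rate depend on the viscous damping $\mu$.

## 6. Concluding Remarks

Every Kelvin-Voigt string in the class of Section 2.1 has a finite sup-norm gain. In higher dimensions, a gain that is finite for all media requires spatial Hölder regularity of the disturbance, and the exact exponent is $(2-\sqrt2)/4$.

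Two questions are not settled here. For a fixed ratio $\sigma_2/\sigma_1$, we have not treated the equality cases $\beta=B(\lambda)$ and $(n-2)qB(\lambda)=n$, which Corollary 3.3 does not need. Also, the media in Theorem 3.1 are rough and have a large stiffness contrast, and we have not determined the threshold for a prescribed contrast.
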